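# WHEN MULTIPLIERS CANNOT CERTIFY STATIONARITY IN SEMIVECTORIAL BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnel gave optimality conditions for optimistic semivectorial bilevel problems with weakly or properly efficient responses. We study how far such conditions can be extended to Pareto responses and to the pessimistic problem. The data are $C^\infty$, the constraints are boxes, and the lower level is convex. Let $n$ be the number of leader variables, and let $m$ be the smaller of the follower's numbers of variables and objectives. By a multiplier rule we mean any Borel relation between the data, the point and multipliers from a Polish space. We show that a rule valid at all sharp global minimizers and excluding first-order descent fails to exist in exactly three cases: optimistic Pareto with $m\ge2$, $n+m\ge3$; pessimistic properly efficient with $m\ge2$, $n\ge1$; and pessimistic Pareto with $m\ge3$, $n\ge1$. Our examples have a linear upper objective and jointly convex lower objectives. Such examples exist in a Denjoy–Carleman class if and only if the class is not quasi-analytic.

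**Key words:** *bilevel optimization, multiobjective optimization, multiplier rules, analytic sets, quasi-analytic functions*

**Mathematics Subject Classification:** *90C29, 90C46, 03E15, 26E10*

## 1 Introduction

In a semivectorial bilevel problem the leader chooses $x$, and a follower with several objectives answers with an efficient point $y$. There are usually many possible answers, so the leader may be optimistic or pessimistic. Efficiency may be weak ($\sigma=\mathrm w$), Pareto ($\sigma=\mathrm e$) or proper ($\sigma=\mathrm p$). This gives six problems, all formulated by Bonnel [6].

We consider them with the simplest constraints. Let $P=[0,1]^n$ and $S=[0,1]^q$. Let $f$ and $F=(F_1,\dots,F_r)$ be smooth, with each $F_i(x,\cdot)$ convex. Denote by $\Psi_\sigma(x)$ the set of $\sigma$-efficient points of $F(x,\cdot)$ on $S$ for the cone $\mathbb R^r_+$. The problems are

$$(\mathrm{BL}_\sigma)\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in P,\ y\in\Psi_\sigma(x),$$

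$$(\mathrm{PBL}_\sigma)\qquad \text{minimize } \varphi_\sigma(x):=\sup_{y\in\Psi_\sigma(x)}f(x,y)\quad\text{subject to } x\in P.$$

Bonnel treats $(\mathrm{BL_w})$ and $(\mathrm{BL_p})$. He shows that, at a minimizer, $\nabla f$ is nonnegative on the directions given by the contingent derivative of the scalarized solution map [6, Theorem 3]. For a linear lower level, under nondegeneracy and rank assumptions, he turns this into the existence of multipliers [6, Theorem 7]. Pareto responses to a nonlinear lower level and the pessimistic case are not covered.

These directions are tangent to the feasible set. The strongest conclusion of this kind is therefore *stationarity*: the objective does not decrease at a linear rate along any feasible sequence converging to the point. We ask whether multipliers of some kind can certify stationarity at all minimizers.

The answer is governed by the descriptive complexity of the set of stationary instances. With $m=\min(q,r)$, we prove the following classification.

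| | $\sigma=\mathrm w$ | $\sigma=\mathrm p$ | $\sigma=\mathrm e$ |
|---|---|---|---|
| $(\mathrm{BL}_\sigma)$ | Borel | Borel | $\Pi^1_1$-complete if $m\ge2$ and $n+m\ge3$; otherwise Borel |
| $(\mathrm{PBL}_\sigma)$, $n\ge1$ | Borel | $\Pi^1_1$-complete if $m\ge2$; otherwise Borel | $\Pi^1_2$-complete if $m\ge3$; otherwise Borel |

In each non-Borel case, every multiplier rule that holds at all sharp global minimizers also accepts a point admitting first-order descent. This remains true if the rule uses sequences, measures and global information about the data. For $(\mathrm{BL_e})$ it already happens with one leader variable, two follower variables and two objectives. When $m=2$ and $n\ge1$, the roles of proper and Pareto efficiency are reversed between the optimistic and the pessimistic problem. For data in a quasi-analytic Denjoy–Carleman class, in particular for real-analytic data, all six problems are Borel.

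The closest earlier work is of three kinds.

- *Optimality conditions.* After [6] and the penalty approach of [7], conditions were derived under qualification assumptions by Dempe, Gadhi and Zemkoho [8] and by Benko and Mehlitz [4]. The pessimistic problem is treated in [14], and Pareto responses in [13]. We know of no earlier lower bound applying to all multiplier rules.
- *Hardness of smooth bilevel problems.* Bolte, Le, Pauwels and Vaiter [5] realize lower semicontinuous functions as value functions of $C^\infty$ scalar bilevel problems. They also remark that non-Borel sets can occur in bilevel optimization. Like them, we encode sets as zero sets of smooth functions. In our setting the scalar case $r=1$ is Borel, so the obstruction comes from the vector objective.
- *Descriptive set theory.* Proving that a property is not Borel is a classical way of excluding simple characterizations of it [3, 12]. For applications to convex sets, see [9, 11].

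## 2 Preliminaries

Fix $n\ge0$ and $q,r\ge1$, with $n\ge1$ for the pessimistic problems. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

Let $\mathcal D$ be the set of pairs $\omega=(f,F)\in C^\infty(\mathbb R^n\times\mathbb R^q;\mathbb R\times\mathbb R^r)$ with every $F_i(x,\cdot)$ convex. It is a Polish space under locally uniform convergence of all derivatives. Put
$$\Gamma_\sigma=\{(\omega,x,y)\in\mathcal D\times P\times S\mid y\in\Psi_\sigma(x)\},$$
and denote its sections by $\Gamma_\sigma(\omega)$.

A point is properly efficient if and only if it minimizes $\lambda^TF(x,\cdot)$ on $S$ for some $\lambda\in\operatorname{int}\mathbb R^r_+$ [6, Theorem 1]. In particular $\emptyset\ne\Psi_{\mathrm p}(x)\subseteq\Psi_{\mathrm e}(x)\subseteq\Psi_{\mathrm w}(x)$. We often use that projecting a closed set along a compact factor gives a closed set. We have:

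- $\Gamma_{\mathrm w}$ is closed, since strict domination is an open condition.
- $\Gamma_{\mathrm p}$ is $F_\sigma$, as one sees by restricting $\lambda$ to $[1/j,1]^r$.
- $\Gamma_{\mathrm e}$ is $G_\delta$, since being dominated with total improvement at least $1/j$ is a closed condition.

We treat the six problems together. For $(\mathrm{BL}_\sigma)$ put $Q=P\times S$, and let $J(\omega,z)=f(z)$ on $\Gamma_\sigma(\omega)$ and $+\infty$ elsewhere. For $(\mathrm{PBL}_\sigma)$ put $Q=P$ and $J(\omega,x)=\varphi_\sigma(x)$.

An *instance* is a pair $(\omega,z_0)\in\mathcal D\times Q$. It is *feasible* if $J(\omega,z_0)<\infty$. A feasible instance is called:

- a *sharp minimizer* if, for some $c>0$, we have $J(\omega,z)\ge J(\omega,z_0)+c|z-z_0|$ on all of $Q$;
- a *descent point* if, with $i,j$ ranging over the positive integers,
$$\exists j\ \forall i\ \exists z\in Q:\quad 0<|z-z_0|<\tfrac1i,\qquad J(\omega,z)<J(\omega,z_0)-\tfrac1j|z-z_0|;\tag{1}$$
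- *stationary* if (1) fails.

For $(\mathrm{BL}_\sigma)$, stationarity means that $\nabla f(z_0)$ is nonnegative on the contingent cone $T(\Gamma_\sigma(\omega),z_0)$.

**Definition 1.** A *multiplier rule* is given by a Polish space $\mathcal M$ and a Borel set $\mathcal R\subseteq\mathcal D\times Q\times\mathcal M$. It accepts $(\omega,z_0)$ if $(\omega,z_0,\mu)\in\mathcal R$ for some $\mu\in\mathcal M$. An *alternating rule* is defined in the same way, with a condition of the form $\exists\mu\,\forall\nu:(\omega,z_0,\mu,\nu)\in\mathcal R$, where $\nu$ also ranges over a Polish space.

A rule is *adequate* on a class of data if, for those data, it accepts every sharp minimizer and no descent point.

The variable $\mu$ may contain weights, Lagrange multipliers, probability measures on $S$, and sequences of these. The relation $\mathcal R$ may involve derivatives of the data at arbitrary points, limits, and optimal values of scalarized problems. Alternating rules also cover universally quantified statements, such as the conclusion of [6, Theorem 3].

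The *analytic* ($\Sigma^1_1$) subsets of a Polish space are the projections of Borel sets. Their complements are $\Pi^1_1$. Projections of $\Pi^1_1$ sets are $\Sigma^1_2$, and complements of these are $\Pi^1_2$. A multiplier rule thus accepts a $\Sigma^1_1$ set of instances, and an alternating rule accepts a $\Sigma^1_2$ set. A $\Pi^1_k$ set is *complete* if every $\Pi^1_k$ subset of the Cantor set is a continuous preimage of it.

**Proposition 1** [12, Sections 14, 18 and 37].

(i) *The classes $\Sigma^1_1$ and $\Sigma^1_2$ are closed under countable unions, countable intersections, projections and continuous preimages, and $\Sigma^1_1\cup\Pi^1_1\subseteq\Sigma^1_2$. Each of the two classes contains a subset of $[0,1]$ whose complement is not in that class.*

(ii) *Every analytic $A\subseteq[0,1]$ has the form $\{a\mid\exists s\in[0,1]:(a,s)\in E\}$ with $E\subseteq[0,1]^2$ a $G_\delta$ set. Every $\Sigma^1_2$ set $A\subseteq[0,1]$ has the form $\{a\mid\exists s\in[0,1]\,\forall t\in[0,1]:(a,s,t)\notin E\}$ with $E\subseteq[0,1]^3$ a $G_\delta$ set.*

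(iii) *(Arsenin–Kunugui) Let $\Omega,K$ be Polish spaces and let $B\subseteq\Omega\times K$ be Borel. If every section $B(\omega)$ is $\sigma$-compact, then the projection of $B$ on $\Omega$ is Borel.*

Let $M=(M_i)_{i\ge0}$ be a sequence with $M_0=1$ such that $M_i/i!$ is nondecreasing and log-convex. The *Denjoy–Carleman class* $C^M$ consists of the smooth functions $g$ such that, on each compact set, $\|D^ig\|\le B^{i+1}M_i$ for some $B$ and all $i$. We call $M$ *quasi-analytic* if $\sum_i M_i/M_{i+1}=\infty$. The sequence $i!$ is quasi-analytic and gives the real-analytic functions. The sequence $(i!)^2$ is not quasi-analytic.

Let $\mathcal D_M$ be the set of data in $\mathcal D$ of class $C^M$. It is Borel, because the bounds define a closed set once the ball and $B$ are fixed.

**Proposition 2.**

(i) [10, Theorem 1.3.5, with $a_i=M_i/M_{i+1}$] *If $M$ is not quasi-analytic, there is a compactly supported $\chi\ge0$ on $\mathbb R$ with $\int\chi=1$ and $|\chi^{(i)}|\le2^iM_{i+1}$ for all $i$.*

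(ii) [15] *If $M$ is quasi-analytic, the restrictions of $C^M$ functions to unit cubes are definable in an o-minimal expansion of the real field.*

By cell decomposition, the sets definable in such a structure are $\sigma$-compact.

## 3 Limits of Optimality Conditions

### 3.1 Some Results about Efficient Sets

The first lemma is a parametric version of the construction of smooth convex functions with prescribed minimizers by Azagra and Ferrera [2].

**Lemma 1.** *Suppose that $M$ is not quasi-analytic. Let $H,V:[0,1]^k\to[0,1]$ be upper semicontinuous, and put*
$$\Delta(u)=\operatorname{conv}\{(0,0),(H(u),0),(0,V(u))\}.$$
*There is a function $\psi\ge0$ of class $C^M$ on $\mathbb R^k\times\mathbb R^2$ such that:*

(i) *$|u|^2+\psi(u,h,v)$ is convex;*

(ii) *$\partial_h\psi$ and $\partial_v\psi$ are nonnegative, and both are positive wherever $\psi>0$;*

(iii) *on $[0,1]^{k+2}$, we have $\psi(u,h,v)=0$ if and only if $(h,v)\in\Delta(u)$.*

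*Proof.* Let $W=\{(u,h,v)\mid u\in[0,1]^k,\ (h,v)\in\Delta(u)\}$, and take $(u_0,h_0,v_0)\in[0,1]^{k+2}\setminus W$. Separate $(h_0,v_0)$ strictly from $\Delta(u_0)-\mathbb R^2_+$ and perturb the separating vector slightly. This gives $\alpha,\beta,\gamma>0$ with
$$\alpha h_0+\beta v_0>\gamma>\max\{\alpha H(u_0),\beta V(u_0)\}.$$
By upper semicontinuity, the second inequality persists for $u$ near $u_0$. Hence, for large $\eta>0$, the polynomial
$$g(u,h,v)=\alpha h+\beta v-\gamma-\eta|u-u_0|^2$$
is nonpositive on $W$ and positive at $(u_0,h_0,v_0)$.

By Lindelöf's theorem, there is a sequence $(g_j)_{j\ge1}$ of such polynomials whose positivity sets cover $[0,1]^{k+2}\setminus W$. After multiplying them by positive constants, we may assume that all their coefficients lie in $[-1,1]$.

Translate the function $\chi$ of Proposition 2 so that its support starts at $0$. Define $\rho$ by $\rho''=\chi$ and $\rho=0$ on $]-\infty,0]$. Then $0<\rho'\le1$ on $]0,\infty[$, and $|\rho^{(i)}|\le2^iM_i$ for $i\ge1$. Put
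$$\psi=\sum_{j\ge1}2^{-j}\rho\circ g_j .$$

For $z$ in a compact set and $|d|=1$, write $g_j(z+\tau d)=g_j(z)+b_1\tau+b_2\tau^2$. Here $|b_1|,|b_2|\le B$ for some $B\ge1$ independent of $j,z,d$. For $i\ge1$, Faà di Bruno's formula gives
$$\partial_d^i(\rho\circ g_j)(z)=\sum_{0\le s\le i/2}\frac{i!}{s!\,(i-2s)!}\,\rho^{(i-s)}(g_j(z))\,b_1^{i-2s}b_2^s .$$
Since $M_{i-s}\le(i-s)!\,M_i/i!$, its absolute value is at most
$$(2B)^iM_i\sum_s\binom{i-s}{s}\le(4B)^iM_i.$$
By polarization, the series converges in $C^\infty$ and $\psi\in C^M$.

Let $\Pi$ be the orthogonal projection on the $u$-variables. The Hessian of $\rho\circ g_j$ is
$$\rho''(g_j)\nabla g_j\nabla g_j^T-2\eta_j\rho'(g_j)\Pi\succeq-2\Pi,$$
which proves (i). Statements (ii) and (iii) hold because $\rho(g_j)$ and $\rho'(g_j)$ are positive exactly where $g_j>0$. □

Split $u=(x,t)$ with $t\in\mathbb R^l$, $l\ge0$, and let $y=(t,h,v)$. Choose a simplex in $\mathbb R^l$, with vertices $c_0,\dots,c_l$, whose interior contains the bounded set
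$$\{t+\tfrac12\nabla_t\psi(u,h,v)\mid(u,h,v)\in[0,1]^{k+2}\}.$$
This set contains $[0,1]^l$, since $\nabla\psi(u,0,0)=0$. For $l=0$ take $c_0=0$. Consider the $l+2$ jointly convex objectives
$$G_i(x,y)=|x|^2+|t-c_i|^2+\psi(u,h,v)\quad(0\le i\le l),\qquad G_{l+1}(x,y)=-h.\tag{2}$$

**Lemma 2.** *For $x\in[0,1]^{k-l}$, the efficient set of (2) on $[0,1]^{l+2}$ is*
$$\{(t,h,0)\mid h\ge H(x,t)\}\ \cup\ \{(t,0,v)\mid H(x,t)=0,\ v\le V(x,t)\}.$$

*Proof.* If $\tau=\sum_{i=0}^l\lambda_ic_i$ with $\sum\lambda_i=1$, then for $y'=(t',h',v')$,
$$\sum_{i=0}^l\lambda_iG_i(x,y')=|t'-\tau|^2+\psi(x,y')+\text{const}.\tag{3}$$

Suppose first that $\psi(x,y)=0$, and use (3) with $\tau=t$. It shows that $G(x,y')\le G(x,y)$ forces $t'=t$ and $(h',v')\in\Delta(u)$. All such points have the same values of $G_0,\dots,G_l$. Hence $y$ is efficient if and only if $h=H(u)$. The points of $\Delta(u)$ with $h=H(u)$ are $(H(u),0)$ if $H(u)>0$, and $\{0\}\times[0,V(u)]$ if $H(u)=0$.

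If $\psi(x,y)>0$ and $v>0$, then $(t,h,0)$ dominates $y$, by Lemma 1(ii).

It remains to consider $\psi(x,y)>0$ and $v=0$, that is, $v=0$ and $h>H(u)$. Use (3) with $\tau=t+\frac12\nabla_t\psi(x,y)$, so that all $\lambda_i>0$. Put $\lambda_{l+1}=\partial_h\psi(x,y)>0$. At $y$, the convex function $\sum_{i=0}^{l+1}\lambda_iG_i(x,\cdot)$ has zero derivatives in $t$ and $h$, and a nonnegative derivative in $v$. So $y$ minimizes it on the cube and is efficient. □

The next lemma shows that efficient sets are much more rigid when $m\le2$. Fix $(\omega,x)$ and write $G=F(x,\cdot)$. For $\delta>0$ put
$$N_\delta=\{y\in S\mid G\text{ is constant on }[y,y']\text{ for some }y'\in S\text{ with }|y'-y|\ge\delta\},$$
and let $N=\bigcup_jN_{1/j}$. Each $N_\delta$ has a closed graph in $(\omega,x,y)$. If $y$ is efficient and $G(y')\le G(y)$, then $G$ is constant on $[y,y']$ by convexity.

Let $R$ be the set of $y\in S$ for which there are $y'\in S$ and a nonempty $I\subseteq\{1,\dots,r\}$ with
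$$G_i(y')<G_i(y)\quad(i\in I),\qquad G_i(y')=\min_SG_i\quad(i\notin I).$$
No point of $R$ is efficient.

Call a pair $(I,b)$, with $I\neq\emptyset$ and $b\in\mathbb Q^I$, *admissible* if some $y'\in S$ satisfies $G_i(y')\le b_i$ for $i\in I$ and $G_i(y')=\min_SG_i$ for $i\notin I$. This is a closed condition on $(\omega,x)$, and
$$R=\bigcup_{(I,b)\text{ admissible}}\{y\in S\mid G_i(y)>b_i\ \ \forall i\in I\}.\tag{4}$$
Thus $R$ is open in $S$ and has a Borel graph.

**Lemma 3.**

(i) *Every point of $\Psi_{\mathrm e}(x)\setminus N$ is a limit of points of $\Psi_{\mathrm p}(x)$.*

(ii) *If $m=1$, then $\Psi_{\mathrm p}(x)$ is dense in $\Psi_{\mathrm e}(x)$.*

(iii) *If $m\le2$, then $N\cap\Psi_{\mathrm e}(x)=N\setminus R$.*

*Proof.* (i) This is the density argument of Arrow, Barankin and Blackwell [1]. Let $y\in\Psi_{\mathrm e}(x)\setminus N$. The function
$$\sum_i(\lambda_i+1/j)\,(G_i(y')-G_i(y))$$
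has a saddle point $(y^j,\lambda^j)$, where we minimize over $y'\in S$ and maximize over $\lambda$ in the unit simplex. The point $y^j$ is properly efficient. The saddle value is at most $0$, so $\max_i(G_i(y^j)-G_i(y))\le O(1/j)$. Every cluster point $\bar y$ therefore satisfies $G(\bar y)\le G(y)$. Since $y\notin N$, we get $\bar y=y$.

(ii) For $r=1$ the two sets coincide. For $q=1$, a convex function that is constant on a nondegenerate interval is minimal there. Hence $N\subseteq\Psi_{\mathrm p}(x)$, and (i) applies.

(iii) Let $y\in N$ be non-efficient. We must show that $y\in R$.

Suppose that $r\le2$, and let $y'$ dominate $y$, say with $G_1(y')<G_1(y)$. If $r=1$ or $G_2(y)=\min_SG_2$, take $I=\{1\}$. Otherwise, move $y'$ slightly towards a minimizer of $G_2$ and take $I=\{1,2\}$.

Suppose that $q\le2$. The convex set $D=\{y'\in S\mid G(y')\le G(y)\}$ contains a nondegenerate segment on which $G=G(y)$. If $D$ were contained in a line, each $G_i$ would attain its maximum over $D$ at a relative interior point. Then $G$ would be constant on $D$, and $y$ would be efficient. So $q=2$ and $D$ has an interior point $y'$.

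Put $I=\{i\mid G_i(y)>\min_SG_i\}$, which is nonempty. For $i\notin I$, the point $y'$ minimizes $G_i$. If $G_i(y')=G_i(y)$ for some $i\in I$, then $G_i$ is constant on $D$. This makes $y'$ a local, hence global, minimizer of $G_i$, contrary to $i\in I$. Thus $y\in R$. □

### 3.2 Application to the Bilevel Problems

We single out three cases:

**(a)** $(\mathrm{BL_e})$ with $m\ge2$ and $n+m\ge3$;

**(b)** $(\mathrm{PBL_p})$ with $m\ge2$;

**(c)** $(\mathrm{PBL_e})$ with $m\ge3$.

**Theorem 1.** *Suppose that $M$ is not quasi-analytic. Let $A\subseteq[0,1]$ be analytic in cases (a) and (b), and $\Sigma^1_2$ in case (c). There is a continuous map $a\mapsto\omega_a=(f,F^a)$ from $[0,1]$ to $\mathcal D_M$, with $f$ a fixed linear function and $F^a$ jointly convex, such that:*

- *if $a\notin A$, the origin is a sharp minimizer;*
- *if $a\in A$, the origin is a descent point.*

*Proof.* It suffices to construct a lower level with at most $q$ variables and at most $r$ objectives. Indeed, objectives can be repeated, and the sum of any additional variables can be added to every objective. The efficient and properly efficient points are then the original ones, completed by zeros.

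Let $E$ be the $G_\delta$ set that Proposition 1(ii) associates with $A$. Write its complement in the cube as $\bigcup_{j\ge1}K_j$ with $K_j$ compact. The function
$$\varepsilon=\sup_j2^{-j}\mathbf 1_{K_j}$$
is upper semicontinuous, and its zero set is $E$.

For $u\in[0,1]^k\setminus\{0\}$ put
$$\theta(u)=\sin^2(1/u)\ \text{ if }k=1,\qquad\theta(u)=u_1/|u|_1\ \text{ if }k\ge2.$$
This map is continuous, and for each $s\in[0,1]$ the set $\theta^{-1}(s)$ accumulates at $0$.

In the formulas below, a product of $|u|_1$ with a bounded function of $\theta(u)$ is set to $0$ at $u=0$, and similarly for $x$. All the functions $H,V$ are then upper semicontinuous. We apply Lemmas 1 and 2 with $(a,x)$ in place of $x$, and then freeze $a$. This gives jointly convex data of class $C^M$ that depend continuously on $a$.

*Case (a).* Let $l=m-2$, $u=(x,t)$ and $k=n+l\ge1$. Use the objectives (2) with
$$V(a,u)=\frac{|u|_1}{k},\qquad H(a,u)=\frac{|u|_1}{k}\,\varepsilon(a,\theta(u)),$$
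and let $f=|u|_1+h-2kv$. This function is linear on the cube, and we extend it linearly. By Lemma 2, the origin is feasible.

If $a\notin A$, then $H(a,u)>0$ for all $u\ne0$, while $V(a,0)=0$. Every feasible point $z$ thus has $v=0$, and $f(z)=|z|_1$.

If $a\in A$, choose $s$ with $(a,s)\in E$. The points $z=(u,0,|u|_1/k)$ with $\theta(u)=s$ are feasible and accumulate at the origin. They satisfy $f(z)=-|u|_1\le-|z|/2$.

*Case (b).* Let $y=(t,v)\in[0,1]^2$. The set
$$K=\big([0,1]^2\times\{0\}\big)\cup\bigcup_{j\ge1}\big(K_j\times\{2^{-j}\}\big)$$
is closed. Apply Lemma 1 with $H=0$ and
$$V(a,x,t)=\frac{|x|_1}{n}\,\mathbf 1_K(a,\theta(x),t).$$
Put $f=2nv-|x|_1$ and
$$F^a_1=|x|^2+t^2+\psi(a,x,t,0,v),\qquad F^a_2=|x|^2+(t-1)^2+\psi(a,x,t,0,v).$$
Up to a term independent of $y$, the function $(1-\lambda)F_1^a+\lambda F_2^a$ equals $(t-\lambda)^2+\psi$. Therefore
$$\Psi_{\mathrm p}(x)=\{(t,v)\mid0<t<1,\ 0\le v\le V(a,x,t)\}.$$
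It follows that $\varphi_{\mathrm p}(0)=0$ and, for $x\ne0$,
$$\varphi_{\mathrm p}(x)=\begin{cases}-|x|_1&\text{if }(a,\theta(x))\in E,\\ \ \ |x|_1&\text{otherwise.}\end{cases}$$
If $a\notin A$, the first alternative never occurs. If $a\in A$, it occurs on a whole level set of $\theta$.

*Case (c).* Let $l=m-2\ge1$. Use the objectives (2) with
$$V(a,x,t)=\frac{|x|_1}{n},\qquad H(a,x,t)=\frac{|x|_1}{n}\,\varepsilon(a,\theta(x),t_1),$$
and let $f=2nv-|x|_1$. Lemma 2 gives $\varphi_{\mathrm e}(0)=0$ and, for $x\ne0$,
$$\varphi_{\mathrm e}(x)=\begin{cases}-|x|_1&\text{if }(a,\theta(x),t_1)\notin E\text{ for all }t_1\in[0,1],\\ \ \ |x|_1&\text{otherwise.}\end{cases}$$
We conclude as in case (b). □

Many multiplier rules aim only at Mordukhovich stationarity, which is weaker than stationarity. One more dimension puts this out of reach as well. Recall that a *regular normal* to a set is an element of the polar of its contingent cone. A *limiting normal* at $z$ is a limit of regular normals at points tending to $z$.

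**Proposition 3.** *In case (a), suppose that $n+m\ge4$, and let $a\in A$. Then $f$ decreases linearly along a feasible segment starting at the origin. Moreover, $-\nabla f$ is not a limiting normal to the closure $\bar\Gamma$ of $\Gamma_{\mathrm e}(\omega_a)$ at the origin.*

*Proof.* Here $k\ge2$, so $\theta$ is constant on rays. This gives the segment. It also makes $H$ and $V$ positively homogeneous in $u$. By Lemma 2, $\bar\Gamma$ coincides near the origin with a closed cone in the nonnegative orthant.

Since $V$ is continuous, a point of $\bar\Gamma$ with $v>0$ has $h=0$. For such a point, the whole segment $\{u\}\times\{0\}\times[0,|u|_1/k]$ lies in $\bar\Gamma$.

Suppose that $\nu_j\to-\nabla f$, where $\nu_j$ is a regular normal at $z_j\to0$. Because of the descent segment, $z_j\ne0$ for large $j$. The cone property then gives $\nu_j\cdot z_j=0$.

Along a subsequence, $z_j/|z_j|\to d=(u,h,v)$, and $|u|_1+h-2kv=0$. This forces $v>0$, hence $h=0$ and $v=|u|_1/(2k)$. For large $j$, the point $z_j$ is therefore interior to a segment of $\bar\Gamma$ parallel to the $v$-axis. So the $v$-component of $\nu_j$ vanishes. But it tends to $2k$, a contradiction. □

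### 3.3 The Cases when Stationarity is a Borel Condition

We now show that the restrictions in Theorem 1 cannot be weakened.

**Lemma 4.** *Let $\Omega\subseteq\mathcal D$ be Borel, and let $J$ be Borel on $\Omega\times Q$. Suppose that for each rational $c$ there is a Borel set $B_c\subseteq\Omega\times Q$ such that each section $B_c(\omega)$ is a $\sigma$-compact dense subset of $\{z\mid J(\omega,z)<c\}$. Then the stationary instances with data in $\Omega$ form a Borel set.*

*Proof.* Let $O$ range over a countable base of open sets of $Q$. The set $\{\omega\in\Omega\mid\inf_OJ(\omega,\cdot)<c\}$ is the projection of $B_c\cap(\Omega\times O)$. It is Borel by Proposition 1(iii).

For fixed $i$ and $j$, a point $z$ as in (1) exists if and only if some $O$ and some rational $c$ satisfy
$$\inf_OJ(\omega,\cdot)<c,\qquad 0<\inf_{z\in O}|z-z_0|,\qquad\sup_{z\in O}|z-z_0|<\tfrac1i,$$
$$c+\tfrac1j\sup_{z\in O}|z-z_0|<J(\omega,z_0).$$
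All these conditions are Borel, and all remaining quantifiers are countable. □

**Lemma 5.** *If $m\le2$, then $\{(\omega,x)\mid\varphi_{\mathrm e}(x)<c\}$ is $F_\sigma$ for every real $c$.*

*Proof.* With $G=F(x,\cdot)$, put $L=\max_{P\times S}|\nabla f|$ and
$$\phi(\omega,x)=\sup_{y\in S}\ \min\{f(x,y')\mid y'\in S,\ G(y')\le G(y)\}.$$
For fixed $y$, the minimum is lower semicontinuous in $(\omega,x)$. Hence so is $\phi$. Each set over which the minimum is taken contains an efficient point, so $\phi\le\varphi_{\mathrm e}$.

If $y$ is efficient and $y\notin N_\delta$, that set lies within distance $\delta$ of $y$. In this case
$$f(x,y)\le\phi+L\delta.\tag{5}$$

We claim that $\varphi_{\mathrm e}(x)<c$ if and only if, for some rational $c'<c$ and some $j$,
$$\phi+L/j\le c'\qquad\text{and}\qquad T:=\{y\in N_{1/j}\mid f(x,y)\ge c'\}\subseteq R.\tag{6}$$
For necessity, take $\varphi_{\mathrm e}(x)<c'<c$ and $j$ large. The points of $T$ are not efficient, so they lie in $R$ by Lemma 3(iii). For sufficiency, let $y$ be efficient. If $y\notin N_{1/j}$, then $f(x,y)\le c'$ by (5). If $y\in N_{1/j}$, then $f(x,y)<c'$ because $y\notin R$. This proves the claim.

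The first condition in (6) is closed. Since $T$ is compact, the second holds if and only if there is a finite family of pairs $(I,b)$ such that:

- every pair is admissible;
- the corresponding open sets in (4) cover $T$.

For a fixed family, the first requirement is closed in $(\omega,x)$. The second is open, because $T$ has a closed graph. There are countably many families, so (6) defines an $F_\sigma$ set. □

**Theorem 2.** *Outside cases (a), (b) and (c), the stationary instances form a Borel set. If $M$ is quasi-analytic, the stationary instances with data in $\mathcal D_M$ form a Borel set for all six problems and all dimensions.*

*Proof.* We check the hypotheses of Lemma 4. For the optimistic problems $J$ is Borel, because $\Gamma_\sigma$ is Borel. We choose $B_c$ as follows.

- For $(\mathrm{BL_w})$ and $(\mathrm{BL_p})$, take the $F_\sigma$ set $\Gamma_\sigma\cap\{f<c\}$.
- For $(\mathrm{BL_e})$ with $m=1$, take $\Gamma_{\mathrm p}\cap\{f<c\}$ and use Lemma 3(ii).
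- For $(\mathrm{BL_e})$ with $m=2$ and $n=0$, take the set with sections $(\Psi_{\mathrm p}\cup(N\setminus R))\cap\{f<c\}$. It is Borel. Its sections are $\sigma$-compact because $R$ is open in $S$. They are dense in $\Psi_{\mathrm e}\cap\{f<c\}$ by Lemma 3(i) and (iii).

For the pessimistic problems it suffices that $\{J<c\}$ be $F_\sigma$ for every $c$.

- For $(\mathrm{PBL_w})$ this set is open, because $\Gamma_{\mathrm w}$ is closed and $S$ is compact.
- For $(\mathrm{PBL_e})$ with $m\le2$, apply Lemma 5.
- For $(\mathrm{PBL_p})$ with $m=1$, we have $\varphi_{\mathrm p}=\varphi_{\mathrm e}$ by Lemma 3(ii).

Now let $M$ be quasi-analytic and $\Omega=\mathcal D_M$. By Proposition 2(ii), for each $\omega\in\Omega$ the sets $\Gamma_\sigma(\omega)$ and $\{z\mid J(\omega,z)<c\}$ are definable, hence $\sigma$-compact. We can take $B_c=\{J<c\}$ once we know that the pessimistic $J$ is Borel.

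The set $\{J>c\}$ is the projection along $S$ of the Borel set $\Gamma_\sigma\cap\{f>c\}$. Over $\Omega\times P$, the sections of this set are definable, hence $\sigma$-compact. Proposition 1(iii) shows that $\{J>c\}$ is Borel. □

We can now state the classification.

**Theorem 3.**

(i) *The set of stationary instances is $\Pi^1_1$-complete in cases (a) and (b), $\Pi^1_2$-complete in case (c), and Borel in all other cases.*

(ii) *An adequate multiplier rule on $\mathcal D$ exists if and only if none of (a), (b), (c) holds.*

(iii) *In cases (a), (b) and (c), an adequate multiplier rule on $\mathcal D_M$ exists if and only if $M$ is quasi-analytic.*

(iv) *In case (c), if $M$ is not quasi-analytic, there is no adequate alternating rule on $\mathcal D_M$.*

*Proof.* (i) The Borel cases are given by Theorem 2.

In cases (a) and (b), $J$ is Borel. For (b), this is because $\{\varphi_{\mathrm p}>c\}$ is the projection along $S$ of an $F_\sigma$ set. Hence (1) defines an analytic set, and stationarity is $\Pi^1_1$.

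In case (c), the sets $\{J>c\}$ are analytic and the sets $\{J\le c\}$ are $\Pi^1_1$. By inserting rational numbers between its two sides, we see that the last inequality in (1) defines a $\Sigma^1_2$ set. So does (1), and stationarity is $\Pi^1_2$.

Completeness follows from Theorem 1 with $M_i=(i!)^2$, since $(\omega_a,0)$ is stationary exactly when $a\notin A$.

(ii)–(iv) Whenever stationarity is Borel, it is itself an adequate rule, with $\mathcal M$ a single point. Theorem 2 thus gives all the existence statements.

For the converse, let $M$ be non-quasi-analytic, and choose an analytic set $A$ whose complement is not analytic. A multiplier rule adequate on $\mathcal D_M$ would accept $(\omega_a,0)$ exactly when $a\notin A$. The complement of $A$ would then be analytic, a contradiction. A rule adequate on $\mathcal D$ is adequate on $\mathcal D_M$, so (ii) follows as well.

For (iv), use the same argument with a $\Sigma^1_2$ set $A$ whose complement is not $\Sigma^1_2$. □

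**Remark 1.** The same argument applies to Proposition 3. For $(\mathrm{BL_e})$ with $m\ge2$ and $n+m\ge4$, every multiplier rule valid at all sharp minimizers accepts a feasible point that is not Mordukhovich stationary and that has a feasible descent segment.

**Remark 2.** Theorem 3 does not exclude rules that are valid only under a qualification condition, or rules that accept some descent points. Nor does it exclude conditions of the form $\forall\mu$ in cases (a) and (b), or $\forall\mu\,\exists\nu$ in case (c), since stationarity itself has that form. The Borel conditions of Theorem 2 show that the lower bound is sharp; we do not claim that they are convenient for computation.

The following example shows the obstruction with one leader variable, two follower variables and two objectives.

**Example 1.** Let $A$ be the set of irrational $a\in[0,1]$ whose partial quotients contain an infinite subsequence in which each term divides the next. This is Lusin's example of an analytic set that is not Borel (see [12, Section 27]). By Souslin's theorem, its complement is not analytic.

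Take $n=1$, $q=r=2$ and $M_i=(i!)^2$. Up to an additive constant in the first objective, case (a) of Theorem 1 gives the problem
$$\text{minimize }\ x+h-2v\quad\text{subject to }x\in[0,1],$$
$$(h,v)\ \text{ is efficient on }[0,1]^2\text{ for }\ \big(x^2+\psi(a,x,h,v),\ -h\big).$$

1. If $a\notin A$, the origin is a sharp global minimizer.
2. If $a\in A$, the direction $(1,0,1)$ is tangent to the feasible set at the origin, and the upper objective has derivative $-1$ along it.

No multiplier rule accepts the origin for exactly the values of $a$ in item 1.

For the two notions of efficiency treated in [6], the status of the origin does not depend on $a$. With weakly efficient responses, the points $(x,0,x)$ are always feasible, because $\psi$ vanishes there. So the origin is always a descent point. With properly efficient responses, the origin is never feasible: $\nabla\psi$ vanishes there, so increasing $h$ improves every sum with positive weights.
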